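# Learning When-to-Treat Policies Is Harder Than Learning a Dose

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doctor who chooses when to start a treatment picks a number from an interval, as does a doctor who chooses a dose. The first doctor, however, must act without knowing how the patient would go on to evolve. We show that this restriction has a statistical price when outcomes are concave in the start time. With $n$ subjects and a long horizon, the minimax regret under the usual overlap condition is of order $n^{-1/4}$ for when-to-treat policies, against $n^{-1/3}$ for doses. In an adaptive trial it is of order $n^{-2/5}$, against $n^{-1/2}$. These rates hold up to logarithmic factors, and we give matching bounds for every horizon. The slower rates already arise for linear thresholding rules driven by a known two-state Markov chain.

## 1 Introduction

There is by now a detailed theory of how to learn whom to treat from data (Kitagawa and Tetenov, 2018; Athey and Wager, 2021; Zhou, Athey and Wager, 2023). Nie, Brunskill and Wager (2021) extend it to when-to-treat policies, which monitor a patient over $T$ visits and intervene at most once. Their analysis regards the start time as a label attached to the patient's whole trajectory, and then applies results for static problems with many actions. They point out in a footnote that this representation forgets that a start time must be a stopping time.

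In this paper, we ask whether forgetting this changes how hard the problem is. The question matters most when visits are frequent. A given policy then matches only about $n/T$ of the subjects, so a learner has to share information across start times. A natural assumption that allows such sharing is that the advantage of treating now, rather than at the next visit, grows with time. The outcome is then concave in the start time. In static problems this assumption is very powerful: an adaptive trial attains nearly root-$n$ regret however many actions there are (Bubeck, Lee and Eldan, 2017; Saha et al., 2021).

We find that when-to-treat policies behave differently. Static methods exploit concavity by averaging two candidate actions, or by moving an action toward the middle of its range. Neither operation preserves stopping times, since one cannot treat a patient halfway between today and the day her symptoms will appear. Our lower bounds show that no other method can make up the loss.

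We also give two methods that attain the slower rates. For logged data, we follow each trigger with a grace period proportional to the time remaining. For adaptive trials, we randomize among quantiles of the candidate policies' trigger times, and extrapolate backward from outcomes observed after each trigger. Theorem 8 collects the results. We discuss earlier work in Section 3, after describing the methods.

## 2 Policy Learning with Concave Timing Effects

### 2.1 Setup and Notation

There is one treatment. It can be started at a time $t\in\{0,\dots,T-1\}$, where $T\ge3$, and $t=T$ stands for never treating. Subjects are i.i.d. Each has an untreated trajectory $H=(S_0,\dots,S_{T-1})$ and potential outcomes $Y(0),\dots,Y(T)\in[0,1]$. Let $\mathcal F_t$ be generated by $S_{0:t}$, with $S_{0:T}:=H$, and write
$$g(t)=\mathbb E[Y(t)\mid H],\qquad \delta(t)=g(t)-g(t+1).$$
The local advantage of Nie et al. is $\mathbb E[\delta(t)\mid\mathcal F_t]$.

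**Assumption 1** (Concavity). Almost surely, $\delta(t)$ is nondecreasing in $t$.

**Assumption 2** (Sequential randomization). Given the earlier subjects' data, and given her own trajectory and potential outcomes, a subject starts at time $\sigma=t$ with probability $p_t$. Here $p_t$ is a known function of the earlier data and of $S_{0:t}$. We observe $S_{0:\sigma}$, $\sigma$ and $Y=Y(\sigma)$.

Our methods do not use post-treatment states, and these may be taken constant in the lower bounds. Suppose that $k(t)$ is $\mathcal F_t$-measurable and vanishes where $p_t=0$. Then, given the earlier data,
$$\mathbb E\Big[\frac{k(\sigma)Y}{p_\sigma}\Big]=\mathbb E\sum_tk(t)g(t),\qquad \mathbb E\Big[\Big(\frac{k(\sigma)Y}{p_\sigma}\Big)^2\Big]\le\mathbb E\sum_t\frac{k(t)^2}{p_t}.\tag1$$

We consider three kinds of design.

- **Overlap.** The design is given and is the same for all subjects. It has $p_t\ge\eta/T$ for all $t$, and $p_t\le1/T$ for $t<T$. Assumption 3 of Nie et al. implies both inequalities, for a suitable $\eta>0$.
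- **Fixed.** The learner chooses one design for all subjects.
- **Adaptive.** The learner chooses each subject's design using the earlier data.

A policy $\pi$ is a possibly randomized stopping time $\tau_\pi\le T$, with value $V_\pi=\mathbb E\,g(\tau_\pi)$. The learner is given a class $\Pi$ of at most $N$ deterministic policies. It may return any policy $\hat\pi$, and its regret is $R(\hat\pi)=\max_{\pi\in\Pi}V_\pi-V_{\hat\pi}$.

**Definition 1** (Scheduled class). A class is *scheduled* if every $\tau_\pi$ in it is a function of $S_0$.

Learning with a scheduled class is a dose-finding problem. If $H$ were revealed at baseline, every class would become scheduled, while $g$ and the values $V_\pi$ would stay the same. Any gap between scheduled and general classes is therefore the cost of being unable to anticipate.

Throughout, $2\le N\le e^n$ and
$$\rho=\frac{\log N}{n},\qquad\Lambda=\log(e/\rho).$$
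Constants $c,C>0$ are universal, except that they may depend on $\eta$ under overlap.

### 2.2 Existing Methods

Maximizing an inverse propensity weighted (IPW) value estimate under overlap gives regret $O(\sqrt{T\rho})$. The advantage doubly robust estimator of Nie et al. handles estimated nuisance components, but with noisy outcomes its variance also grows with $T$.

In dose finding, one removes the dependence on $T$ by smoothing the action (Kallus and Zhou, 2018; Krishnamurthy et al., 2020). Concavity permits two particularly effective ways of doing so. The first replaces $\tau$ by $(1-h)\tau+hTU$ with $U$ uniform on $[0,1]$, which costs at most $h$. The second, due to Bubeck et al. (2017), draws an action between $\tau$ and the average recommendation of the candidate policies. Both may call for treatment before $\tau$ is known.

### 2.3 Learning with Proportional Grace Periods

We can always delay a stopping time or cap it at a fixed date. Given $h\in(0,1/2]$, let
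$$s=\tau_\pi\wedge(T-\lfloor hT\rfloor),\qquad \ell=1+\lfloor h(T-s)\rfloor,$$
and let $\pi^h$ start at a uniform time in $\{s,\dots,s+\ell-1\}$.

**Lemma 1.** *Under Assumption 1, $V_{\pi^h}\ge V_\pi-2h$. Moreover, $\ell\ge h(T-s+1)/2\ge h^2T/2$.*

*Proof.* The function $g$ is concave and nonnegative. If $s<\tau_\pi$, then $g(s)\ge(s/\tau_\pi)g(\tau_\pi)\ge(1-h)g(\tau_\pi)$. Likewise, $g(s+u)\ge(1-h)g(s)$ for $0\le u\le h(T-s)$. Finally, $\ell\ge\max\{1,h(T-s)\}$ and $T-s+1>hT$. ∎

Our first method maximizes the IPW value estimate over $\{\pi^h:\pi\in\Pi\}$.

### 2.4 Learning by Advantage Extrapolation

A delay causes a first-order bias. In an adaptive trial we can correct for it. The correction will never understate a policy's value, and its error will be of second order on average over the policies we currently favor.

Fix $h,\alpha\in(0,1/4]$ and an integer $m\ge1$. Let $a=\lfloor hT\rfloor$, and clip each trigger to $s_\pi=(\tau_\pi\vee a)\wedge(T-a)$. As in Lemma 1, $g(s_\pi)\ge g(\tau_\pi)-h$. With $D(t)=\min(t,T-t)$, define a grid by
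$$x_0=a,\qquad x_j=\min\big\{T-a,\ x_{j-1}+\max(1,\lfloor\alpha D(x_{j-1})\rfloor)\big\},$$
ending at $x_J=T-a$. Write $w_j=x_j-x_{j-1}$, and call cell $j$ *wide* if $w_j\ge2$. A wide cell has $w_j\le\alpha D(x_{j-1})$, so $x_j+w_j\le T$.

Given a distribution $q$ on $\Pi$, set
$$F_t=\sum_\pi q_\pi\mathbf 1\{s_\pi\le t\},\qquad \nu_l=\min\{t:F_t\ge l/m\},\quad l=1,\dots,m.$$
Unlike the mean of the triggers, these quantiles are stopping times. Call the $x_j$ and $\nu_l$ *checkpoints*, and let $c_\pi$ be the first checkpoint at or after $s_\pi$.

If $c_\pi=s_\pi$, put $G_\pi=g(s_\pi)$. Otherwise $x_{j-1}<s_\pi<c_\pi\le x_j$ for some wide cell $j$, and we put
$$G_\pi=g(c_\pi)+\frac{c_\pi-s_\pi}{w_j}\big\{g(x_j)-g(x_j+w_j)\big\}.\tag2$$

**Lemma 2.** *Under Assumption 1, almost surely, $G_\pi\ge g(s_\pi)$ for every $\pi$, and*
$$\sum_\pi q_\pi\{G_\pi-g(s_\pi)\}\le12\alpha/m.$$

*Proof.* Let $\kappa(t)=\delta(t)-\delta(t-1)\ge0$, and let $I_j$ be the open interval $(x_{j-1},x_j+w_j)$. We have
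$$g(s_\pi)=g(c_\pi)+\sum_{s_\pi\le t<c_\pi}\delta(t).$$
Formula (2) replaces each $\delta(t)$ here by the average of $\delta$ over $[x_j,x_j+w_j)$. Since $\delta$ is nondecreasing,
$$0\le G_\pi-g(s_\pi)\le(c_\pi-s_\pi)\sum_{t\in I_j}\kappa(t).$$

For $t\ge a$, let $t'$ be the last checkpoint at or before $t$. The policies with $s_\pi\le t<c_\pi$ have total weight $F_t-F_{t'}$. This is less than $1/m$, because no $\nu_l$ lies in $(t',t]$. Summing over $t$ in cell $j$ shows that the policies triggering inside it satisfy $\sum q_\pi(c_\pi-s_\pi)\le w_j/m$. Hence
$$\sum_\pi q_\pi\{G_\pi-g(s_\pi)\}\le\frac1m\sum_{t=1}^{T-1}\kappa(t)\sum_{j\text{ wide}:\ t\in I_j}w_j.\tag3$$

If $j$ is wide and $t\in I_j$, then $D(t)\ge D(x_{j-1})-2w_j\ge D(x_{j-1})/2$, so $w_j\le2\alpha D(t)$. The cells in the inner sum do not overlap, and they lie in $[t-4\alpha D(t),\,t+2\alpha D(t)]$. Their widths therefore total at most $6\alpha D(t)$. Summation by parts now gives
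$$\sum_{t=1}^{T-1}D(t)\kappa(t)=g(\lfloor T/2\rfloor)+g(\lceil T/2\rceil)-g(0)-g(T)\le2.\qquad∎$$

Write $G_\pi=\sum_tk_\pi(t)g(t)$. The coefficient $k_\pi(t)$ vanishes unless $c_\pi\le t$, so it is $\mathcal F_t$-measurable. We can thus estimate $G_\pi$ even though treatment hides all later triggers. Also $|k_\pi(t)|\le2$ and $\sum_tk_\pi(t)^2\le5$.

> **Algorithm 1: Advantage Extrapolation**
>
> 1. Let $q^{(1)}$ be uniform on $\Pi$.
> 2. For subject $i=1,\dots,n$, list the quantiles $\nu_l$ of $q^{(i)}$, the grid points $x_j$, and the points $x_j+w_j$ for wide cells. Pick one of these $K$ stopping times uniformly and follow it.
> 3. Set $\hat G^{(i)}_\pi=k_\pi(\sigma)Y/p_\sigma$, where $p_t$ is the fraction of listed times equal to $t$. Update $q^{(i+1)}_\pi\propto q^{(i)}_\pi\exp(\gamma\hat G^{(i)}_\pi)$ with $\gamma=\sqrt{\rho/(5K)}$.
> 4. After $n$ subjects, return the policy that draws $\pi$ from $n^{-1}\sum_iq^{(i)}$ and starts at $s_\pi$.

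## 3 Related Work

The closest regret bounds for our setting are those of Nie et al. (2021) and Sakaguchi (2024). Both obtain root-$n$ regret at a fixed horizon and allow estimated propensities. We take propensities as known and ask what is attainable as the horizon grows. Zhang and van der Laan (2026) design adaptive longitudinal trials for efficient estimation of several initiation effects. Grace periods come from epidemiology (Cain et al., 2010).

Our static benchmark comes from bandit convex optimization. Moving away from the boundary to control a bounded convex function is a device of Flaxman, Kalai and McMahan (2005). The root-$n$ bound for scheduled classes is essentially that of Bubeck et al. (2017) and Saha et al. (2021). We include a proof only to state it under our assumptions. Algorithm 1 combines the exponential weights of Auer et al. (2002) with an optimistic surrogate, a principle also taken from this literature. The new ingredient is the non-anticipating surrogate of Lemma 2.

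Our lower bounds use standard testing arguments. Hiding a bump in a flat value curve recalls Kleinberg and Leighton (2003). To obtain the factor $\log N$, we adapt the batches of experts used by Ito (2024) and Chase, Ito and Mehalel (2025). What is specific to stopping times is that a flat value curve is compatible with strongly concave outcomes. To our knowledge, neither of the two rate separations below has been noted before.

## 4 Minimax Regret

Assumptions 1 and 2 are in force throughout, and proofs are in the appendix. We begin with upper bounds.

**Lemma 3.** *Under overlap, IPW maximization gives $\mathbb ER\le C\sqrt{T\rho}$, and proportional grace periods give $\mathbb ER\le C\rho^{1/4}$. With the fixed design $p_t\propto1/\max\{T-t+1,hT\}$ and a suitable $h$, they give $\mathbb ER\le C(\rho\Lambda)^{1/3}$.*

**Lemma 4.** *Suitably tuned, Algorithm 1 has $\mathbb ER\le C\Lambda^{1/5}\rho^{2/5}$. If also $|\delta(t)|\le L/T$ for a known $L$, a variant has $\mathbb ER\le C_L\,\rho^{2/5}$.*

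Next, we show that these exponents cannot be improved, even by a learner who knows the law of $H$.

**Lemma 5.** *There is a class such that, for every overlap design and every learner, some model has $\mathbb ER\ge c\min\{\rho^{1/4},\sqrt{T\rho}\}$.*

In this construction, symptoms may appear late in follow-up, after which outcomes decline quickly. The learner must decide whether to treat in advance or wait for symptoms. Only subjects treated just after onset carry any information on this choice.

**Lemma 6.** *Let $2^{12}\le n\le N$. There is a class such that, for every adaptive learner, some model with $|\delta(t)|\le1/T$ has $\mathbb ER\ge c\min\{\rho^{2/5},\sqrt{T\rho}\}$.*

Here every subject's outcome is strongly concave. However, each symptom-free visit brings just enough good news to offset the curvature, so the doctor stays indifferent between treating and waiting. A bump of height $\varepsilon$ and relative width $\sqrt\varepsilon$ can then be hidden at any of about $\varepsilon^{-1/2}$ places. Finding it takes about $\varepsilon^{-5/2}$ subjects.

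Last, we record the benchmark for dose finding.

**Lemma 7.** *For scheduled classes, $\mathbb ER\le C\rho^{1/3}$ is attainable under overlap, and $\mathbb ER\le C\sqrt{\rho\Lambda}$ is attainable adaptively. If $2^{12}\le n\le N$, there are scheduled classes with worst-case regret at least $c\min\{\rho^{1/3},\sqrt{T\rho}\}$ for every fixed design, and at least $c\sqrt\rho$ for every adaptive design.*

Let $\mathcal R=\sup_\Pi\inf_{\text{learner}}\sup_{\text{model}}\mathbb ER(\hat\pi)$. The uniform design satisfies overlap, and scheduled classes are a special case of general ones. Combining Lemmas 3–7 therefore yields our main result.

**Theorem 8.** *Let $T\ge3$ and $2^{12}\le n\le N\le e^n$. In each of the six settings below,*
$$c\min\{r,\sqrt{T\rho}\}\le\mathcal R\le C\min\{rf,\sqrt{T\rho}\},$$
*where $f=1$ unless shown.*

| Design | Scheduled classes | When-to-treat classes |
|---|---|---|
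| Overlap | $r=\rho^{1/3}$ | $r=\rho^{1/4}$ |
| Fixed | $r=\rho^{1/3}$ | $r=\rho^{1/3}$, $f=\Lambda^{1/3}$ |
| Adaptive | $r=\rho^{1/2}$, $f=\Lambda^{1/2}$ | $r=\rho^{2/5}$, $f=\Lambda^{1/5}$ |

*If models are restricted to $|\delta(t)|\le1/T$, the bottom right entry holds with $f=1$.*

The slower rates do not require complicated policies. For a binary symptom indicator $S_t$, consider the *deadline rules*
$$\tau_z=\min\{t:TS_t+t\ge z\}\wedge T,\qquad z=0,\dots,T.$$
These treat at onset or at time $z$, whichever comes first. They have the linear thresholding form used in the first simulation of Nie et al.

**Corollary 9.** *Let $n\ge2^{12}$ and $T\ge\sqrt n$. For the deadline rules, the minimax regret is at least $cn^{-1/4}$ under overlap and at least $cn^{-2/5}$ in an adaptive trial. This holds even if $S_t$ is a known Markov chain.*

These results can be read as sample sizes. For long horizons, and ignoring logarithms, regret $\varepsilon$ requires $\varepsilon^{-4}$ subjects when start times are spread evenly. It requires $\varepsilon^{-3}$ under the best fixed design and $\varepsilon^{-5/2}$ under the best adaptive one. Even spreading is thus a rate-optimal fixed design for doses, but not for start times.

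The two gaps have different causes. The gap under overlap needs steep declines near the end of follow-up. The adaptive gap persists when outcomes vary gently.

## 5 Extensions

**Remark 10** (Linear thresholding). Suppose $\tau_\theta$ is the first time at which $\theta^\top\varphi_t(S_{0:t})\ge0$, with $\theta\in\mathbb R^d$. Leave $n$ extra subjects untreated. By Sauer's lemma, the class has at most $(nT+1)^d$ behaviors on their trajectories. Keep one policy for each behavior.

Now apply the $\varepsilon$-net theorem (Blumer et al., 1989) to the sets $\{\tau_\theta\ne\tau_{\theta'}\}$. With probability at least $1-1/n$, every policy differs from its representative with probability at most $Cd\log(nT)/n$. Lemma 4 therefore holds for this class with $\rho=\min\{1,d\log(nT)/n\}$.

**Remark 11** (Two treatments). With two treatments, concavity is of no help under overlap. Let a fair sign $\xi$ be revealed only at time $T-1$, and let $W$ and $\theta$ be as in Lemma 12 below, with $d=\lfloor\log_2N\rfloor$. Give treatment $k\in\{1,2\}$ mean outcome $1/2+\varepsilon\theta_W(-1)^k\xi$ at every $t<T$, and give never treating mean $1/4$.

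Both curves are concave, yet only subjects treated at $T-1$ are informative. The proof of Lemma 12 applies to the actions $(t,k)$, with $x=1/T$ and $\varepsilon=\min\{1,\sqrt{T\rho}\}/10$. It gives regret at least $c\min\{1,\sqrt{T\rho}\}$.

We have not determined the remaining logarithmic factors in Theorem 8. Our results also concern only the final policy, and we leave open the optimal cumulative regret of the trial's own participants.

---

## Supplementary Material

## A Proofs

We use three standard facts.

**(i) Maximizing IPW scores.** Suppose each of $N$ policies has start probabilities $k(t)\le Bp_t$ under a fixed design. Their IPW scores lie in $[0,B]$ and have variance at most $B$. By Bernstein's inequality, the expected largest estimation error is at most $\sqrt{2B\log(2N)/n}+B\log(2N)/(3n)$. Since regret is at most 1, the empirical maximizer has expected regret at most $C\sqrt{B\rho}$ within this family.

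**(ii) Exponential weights.** Suppose the scores have conditional second moments at most $B$. Let $\gamma=\sqrt{\rho/B}$, and suppose $\gamma|\hat G_\pi^{(i)}|\le1$. The usual potential argument, using $e^y\le1+y+y^2$ for $y\le1$, gives for every $\pi$
$$\frac1n\sum_i\mathbb E\big[\hat G^{(i)}_\pi-\langle q^{(i)},\hat G^{(i)}\rangle\big]\le\frac\rho\gamma+\gamma B=2\sqrt{B\rho}.$$

**(iii) Divergence.** We have $\mathrm{KL}(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(v))\le(u-v)^2/\{v(1-v)\}$.

In all lower bounds, $Y(t)$ is Bernoulli with mean $g(t)$ given $H$. By Assumption 2, given $S_{0:t}$ and $\sigma=t$, the observed outcome is Bernoulli with mean $\mathbb E[g(t)\mid\mathcal F_t]$. We count the learner's random seed as part of the data.

### Proof of Lemma 3

Apply (i). Without smoothing, $B=T/\eta$. With smoothing, Lemma 1 gives $B=2/(\eta h^2)$, so $\mathbb ER\le2h+C\sqrt\rho/h$. Take $h=\rho^{1/4}/2$.

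The stated fixed design has normalizing constant $Z\le2+\log(2/h)$. Since $T-s+1>hT$, we have $p_t\ge1/\{Z(T-s+1)\}$ for $t\ge s$. Lemma 1 then gives $B=2Z/h$. Take $h=(\rho\Lambda)^{1/3}/2$. ∎

### Proof of Lemma 4

Wherever $k_\pi(t)\ne0$, we have $p_t\ge1/K$. By (1), given the earlier data, $\hat G_\pi$ has mean $\mathbb EG_\pi$ and second moment at most $5K$. Also $|\hat G_\pi|\le2K$.

If $K\rho\le1$, fact (ii) applies with $B=5K$. Combining it with both parts of Lemma 2 and the clipping loss gives
$$\mathbb ER\le h+12\alpha/m+2\sqrt{5K\rho}.\tag4$$
If $K\rho>1$, then (4) is trivial.

We next bound $K\le m+2J+1$. Every grid step but the last has length at least $\alpha(D(x)+1)/3$, where $x$ is its starting point. If $x\le T/2$, the step multiplies $x+1$ by at least $1+\alpha/3$. Otherwise it multiplies $T-x+1$ by at most $1-\alpha/3$. Both quantities stay in $[a+1,T+1]$, and $(T+1)/(a+1)\le2/h$. Thus $J\le C\alpha^{-1}\log(2/h)$.

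Choose
$$h=\rho^{2/5}/4,\qquad m=\lceil(\Lambda^2/\rho)^{1/5}\rceil,\qquad\alpha=\min\{1/4,\Lambda/m\}.$$
Since $\rho\Lambda^3$ is bounded, $\Lambda\le Cm$, and so $K\le Cm$. Each term in (4) is then at most $C\Lambda^{1/5}\rho^{2/5}$.

Now suppose $|\delta|\le L/T$, and let $m=\lceil\rho^{-1/5}\rceil$. If $T\le m$, the bound $C\sqrt{T\rho}$ of Lemma 3 suffices. Otherwise, omit clipping and use cells of width $w=\lceil T/m\rceil\le2T/m$, with the first possibly shorter. In the last cell, replace (2) by
$$G_\pi=g(c_\pi)+(c_\pi-s_\pi)L/T,$$
with score $\mathbf 1\{\sigma=c_\pi\}\{Y+(c_\pi-s_\pi)L/T\}/p_\sigma$.

We still have $G_\pi\ge g(s_\pi)$. Each $t$ lies in at most two intervals $I_j$, and $\sum_t\kappa(t)\le2L/T$. By (3), the cells before the last contribute bias at most $4Lw/(mT)$. The last contributes at most $2Lw/(mT)$. Finally, $K\le3m+1$, and the scores and their second moments are bounded by $C_LK$. Hence $\mathbb ER\le12L/m^2+C_L\sqrt{m\rho}$, as required. ∎

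The next result is a form of Assouad's lemma.

**Lemma 12.** *Let $S_0$ include a stratum $W$, uniform on $\{1,\dots,d\}$ and independent of the rest of $H$. Let $b(t)\le0$ and $\psi(t)\in[-1,1]$ depend on the rest of $H$. For $\theta\in\{\pm1\}^d$, suppose that*
$$g=1/2+\varepsilon(b+\theta_W\psi)\in[1/4,3/4].$$
*Suppose that stopping times $\tau_\pm$ maximize $b\pm\psi$ pathwise, with $b(\tau_\pm)=0$ and $\mathbb E[\psi(\tau_+)-\psi(\tau_-)]\ge1/2$. Let $\Pi$ contain the $2^d$ rules that choose between $\tau_+$ and $\tau_-$ by stratum.*

*Call a subject informative if $\mathbb E[\psi(t)\mid\mathcal F_t]\ne0$ at $t=\sigma$. For a fixed design, let $x$ bound the probability of this event. For an adaptive design, let $x=1$. If $44n\varepsilon^2x\le d$, then $\max_\theta\mathbb ER\ge\varepsilon/8$.*

*Proof.* In stratum $j$, a policy's regrets under $\theta_j=1$ and $\theta_j=-1$ are nonnegative. Because $b\le0$, their sum is at least $\varepsilon/2$.

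By (iii) and the chain rule, the data laws for two values of $\theta$ differing only at $j$ have divergence at most $22n\varepsilon^2x_j$. Here $x_j$ is the probability of being informative and in stratum $j$, or $1/d$ for an adaptive design. As $\sum_jx_j\le x$, Pinsker's inequality bounds the average total variation distance by $\sqrt{11n\varepsilon^2x/d}\le1/2$. The regret averaged over $\theta$ is therefore at least $\frac12\cdot\frac\varepsilon2\cdot\frac12$. ∎

### Proof of Lemma 5

Let $T'=\lfloor T/2\rfloor$, and set
$$w=\lceil T'\sqrt\rho\,\rceil,\quad u=\lceil\sqrt{T'w}\,\rceil,\quad t_0=T-2u,\quad t_1=T-u,\quad\varepsilon=\tfrac1{48}\sqrt{\rho T'/w}.$$
Then $1\le w\le u\le T'$. The onset time $\zeta$ has hazard $1/u$ at each $t\in(t_0,t_1]$, and $\zeta=\infty$ if no onset occurs there. The state is $S_t=(W,\mathbf 1\{\zeta\le t\})$, with $d=\lfloor\log_2N\rfloor\ge\frac12\log N$. Put $\bar\zeta=\zeta\wedge t_1$ and
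$$b(t)=-\frac{(t_0-t)_++(t-\bar\zeta)_+}{u}-\frac{(t-\zeta)_++(t-\zeta-w)_+}{w},$$
$$\psi(t)=\mathbf 1\{\zeta<\infty\}-\frac{(\bar\zeta-(t\vee t_0))_+}{u}-\frac{(t-\zeta)_+-(t-\zeta-w)_+}{w}.$$

*Concavity.* For $\omega=\pm1$, the function $b+\omega\psi$ has slope $1/u$ before $t_0$ and slope $\omega/u$ on $[t_0,\bar\zeta]$. If $\zeta=\infty$, its slope is $-1/u$ afterward. Otherwise its slope is $-1/u-(1+\omega)/w$ for $w$ steps, and then $-1/u-2/w$.

The function is thus concave, with maximizers $\tau_-=t_0$ and $\tau_+=\bar\zeta$. The function $b$ vanishes at both, and
$$\mathbb E[\psi(\tau_+)-\psi(\tau_-)]=\mathbb E[\bar\zeta-t_0]/u=1-(1-1/u)^u\ge1/2.$$

*Boundedness.* We have $|\psi|\le1$ and $|b|\le T/u+4u/w\le11\sqrt{T'/w}$. Therefore $|g-1/2|\le\frac14\sqrt\rho\,T'/w\le\frac14$.

*Information.* Summing the hazard over the remaining time gives
$$\mathbb P(\zeta<\infty\mid\zeta>t)=u^{-1}\,\mathbb E\big[(\bar\zeta-(t\vee t_0))_+\mid\zeta>t\big].$$
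Hence $\mathbb E[\psi(t)\mid\mathcal F_t]=0$ before onset. Also $\psi(t)=0$ for $t\ge\zeta+w$. An informative subject thus has $\zeta\le\sigma<\zeta+w\le T$. Under overlap, this has probability at most $x=w/T$.

Now $44n\varepsilon^2x\le(\log N)/100\le d$, so Lemma 12 applies. Since $T'/w\ge\frac12\min\{T',\rho^{-1/2}\}$, we have $\varepsilon\ge c\min\{\sqrt{T\rho},\rho^{1/4}\}$. ∎

### Proof of Lemma 6

*A concave model with no preferred time.* Let $\zeta\in\{1,\dots,T-1,\infty\}$ satisfy
$$\mathbb P(\zeta>t)=\frac{2T+1}{2T+2t+1}\ge\frac12,\qquad0\le t<T.$$
Put $Z_t=(2t+1)/(2T)$ if $\zeta>t$, and $Z_t=-1$ otherwise. Then $1+Z_t$ is a constant multiple of $\mathbf 1\{\zeta>t\}/\mathbb P(\zeta>t)$, so $Z_t$ is a martingale. Define
$$b(t)=2Z_{T-1}\,t/T-t^2/T^2\in[-3,1].$$
For every stopping time $\tau$,
$$\mathbb E\,b(\tau)=\frac2T\sum_{t<T}\mathbb E\Big[\mathbf 1\{\tau>t\}\Big(Z_t-\frac{2t+1}{2T}\Big)\Big]\le0,\tag5$$
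with equality if $\tau\le\zeta$. The null model is $g_0=1/2+b/24\in[3/8,5/8]$.

*Alternatives.* Set
$$M=\min\{\lfloor T/2\rfloor,\lfloor\rho^{-1/5}\rfloor\},\quad w=\Big\lfloor\frac T{2M}\Big\rfloor,\quad\varepsilon=\frac{\sqrt{M\rho}}{960},\quad N'=\lfloor N/M\rfloor.$$
For $k=1,\dots,M$, let $z_k=(2k-1)w$ and
$$\phi_k(t)=\cos^2\Big(\frac{\pi(t-z_k)}{2w}\Big)\mathbf 1\{|t-z_k|<w\}.$$
These bumps have disjoint supports. The state is $S_t=(X,\mathbf 1\{\zeta\le t\})$, with $X$ uniform on $\{\pm1\}^{N'}$ and independent of $\zeta$. Model $(k,l)$ has
$$g=g_0+\varepsilon X_l\phi_k.$$

The second differences of $g_0$ equal $-1/(12T^2)$, and those of $\phi_k$ are at most $5/w^2$ in absolute value. Since $M^5\rho\le1$ and $w\ge T/(4M)$, we have $\varepsilon\le w^2/(60T^2)$. So $g$ is concave and lies in $[1/4,3/4]$. Its slopes are at most $1/(6T)+2\varepsilon/w\le1/T$ in absolute value.

Policy $(k,l)$ starts at $\zeta\wedge z_k$ if $X_l=1$, and at $0$ otherwise. By (5), its value in model $(k,l)$ is at least $1/2+\varepsilon/4$. In the same model, any learned policy has
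$$V_{\hat\pi}\le1/2+\varepsilon A_l,\qquad A_l=\mathbb E[X_l\phi_k(\tau_{\hat\pi})\mid\text{data}].\tag6$$

*A neglected window.* Let $P_0$ be the null law of the data, and let $n_k$ count the subjects with $\phi_k(\sigma)>0$. Fix $k$ with $\mathbb E_0n_k\le n/M$, and let $r=\lceil16n/M\rceil\le17n/M$. Then $P_0(n_k>r)\le1/16$.

Let $Q_l$ be the data law in model $(k,l)$, modified so that outcomes revert to the null model after $r$ subjects have started in window $k$. It agrees with the unmodified law on $\{n_k\le r\}$. Let $\bar Q$ be the average of the $Q_l$.

Write $L_{l,i}=dQ_l/dP_0$ for the first $i$ subjects. Under $P_0$, each of at most $r$ likelihood factors has conditional second moment at most $1+5\varepsilon^2$, and the other factors equal 1. Hence $\mathbb E_0L_{l,i}^2\le e^{5r\varepsilon^2}$. Under $\bar Q$, the posterior of $l$ is $v_{l,i}=L_{l,i}/\sum_{l'}L_{l',i}$, and so
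$$\mathbb E_{\bar Q}\|v_i\|_2=\frac1{N'}\,\mathbb E_0\Big(\sum_lL_{l,i}^2\Big)^{1/2}\le\frac{e^{5r\varepsilon^2/2}}{\sqrt{N'}}\le2N^{-1/3}\le\frac18.\tag7$$
Here we used $M\le N^{1/5}$, $N'\ge N^{4/5}/2$ and $5r\varepsilon^2/2\le0.001\log N$.

The states and start time of subject $i$ say nothing further about $l$. Given these and the earlier data, her mean outcome under $\bar Q$ differs from the null mean by at most $\varepsilon|\langle v_{i-1},X\rangle|$. Because $X$ is a fresh uniform vector,
$$\mathbb E[\langle v_{i-1},X\rangle^2\mid v_{i-1}]=\|v_{i-1}\|_2^2\le\|v_{i-1}\|_2.$$
By (iii), the chain rule and (7),
$$\mathrm{KL}(\bar Q\,\|\,P_0)\le10n\varepsilon^2N^{-1/3}\le\frac{10N^{-2/15}\log N}{960^2}\le\frac{28}{960^2}.$$
Pinsker's inequality gives $\bar Q(n_k>r)\le1/16+0.005$.

Finally, $|A_l|\le1$, and Cauchy–Schwarz gives $|\sum_lv_{l,n}A_l|\le\|v_n\|_2$. Splitting on the event $\{n_k\le r\}$, the mean of $A_l$ in model $(k,l)$, averaged over $l$, is at most
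$$\bar Q(n_k>r)+\mathbb E_{\bar Q}\|v_n\|_2<1/5.$$
By (6), some model has regret at least $\varepsilon/20\ge c\min\{\sqrt{T\rho},\rho^{2/5}\}$. ∎

### Proof of Lemma 7

*Upper bounds.* Rescale time to $[0,1]$ and interpolate $g$ linearly. Any real start time can then be implemented by randomized rounding. Let $U,U'$ be independent uniform variables on $[0,1]$. The function
$$g_h(y)=\mathbb E_U\,g((1-h)y+hU)$$
is concave and at least $g(y)-h$. The smoothed rule puts mass at most $1/(hT)$ on each visit. Fact (i), with $B=1/(\eta h)$ and $h=\rho^{1/3}$, gives the bound under overlap.

For the adaptive bound, let $\bar\tau=\sum_\pi q_\pi\tau_\pi$, which is known at baseline. Put $G_\pi=\mathbb E_{U'}\,g_h(U'\tau_\pi+(1-U')\bar\tau)$. Concavity gives $2G_\pi\ge g_h(\tau_\pi)+g_h(\bar\tau)$ and $\langle q,G\rangle\le g_h(\bar\tau)$. Thus
$$g_h(\tau_\pi)-g_h(\bar\tau)\le2(G_\pi-\langle q,G\rangle).$$

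We have $G_\pi=\int gf_\pi$, where $f_\pi$ is the density of a sum of two uniform variables, of lengths $h$ and $\Delta=(1-h)|\tau_\pi-\bar\tau|$. This density is at most $1/\max(\Delta,h)$, and it is supported within $\Delta+h$ of $y_0=(1-h)\bar\tau$. So $f_\pi(y)\le2/\max(|y-y_0|,h)$.

Draw the start time $y$ from the density $f(y)\propto1/\max(|y-y_0|,h)$ on $[0,1]$. The scores $Yf_\pi(y)/f(y)$ are unbiased for $\mathbb EG_\pi\le1$. They lie in $[0,B]$, where $B=4+4\log(1/h)$. Run exponential weights, and return the smoothed $\bar\tau$ of a uniformly chosen round. By (ii), the regret is at most $h+4\sqrt{B\rho}$, a bound that is trivial when $B\rho>1$. Take $h=\sqrt\rho$.

*Lower bounds.* Return to integer time, and set
$$M=\min\{\lfloor T/3\rfloor,\lfloor\rho^{-1/3}\rfloor\},\quad w=\Big\lfloor\frac T{3M}\Big\rfloor,\quad\varepsilon=\frac{\sqrt{M\rho}}{148},\quad d=\lfloor\log_2(N/M)\rfloor.$$
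Then $d\ge\frac12\log N$. Take $M$ consecutive windows of length $3w$. In a window with knots $y_j=y_0+jw$, $j=0,\dots,3$, let $\psi$ interpolate the values $0,-1,1,0$ and vanish elsewhere. Put
$$b(t)=6-\frac3{2w}\sum_{j=0}^3|t-y_j|.$$

At each knot the slope of $b$ falls by $3/w$, while that of $\psi$ changes by at most $3/w$. So $b\pm\psi$ is concave. We have $b\le0$, with equality on $[y_1,y_2]$, so the maximizers are $\tau_-=y_1$ and $\tau_+=y_2$. Also $\varepsilon(|b|+|\psi|)\le37M\varepsilon\le1/4$.

Let $\Pi$ contain the $M2^d\le N$ associated rules. A fixed design gives the interior of some window probability at most $x=1/M$, and Lemma 12 applies to that window. For adaptive designs, use the same construction with $M=1$ and $x=1$. ∎

### Proof of Corollary 9

For overlap, take $N=2$ in the proof of Lemma 5. There is then one stratum, and the two rules $\zeta\wedge t_0$ and $\zeta\wedge t_1$ are deadline rules.

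For adaptive trials, use the construction of Lemma 6 with $\rho$ replaced by $1/n$ and without $X$. Model $k$ has $g=g_0+\varepsilon\phi_k$, and $M=\lfloor n^{1/5}\rfloor\ge5$. In this model the deadline rule $\zeta\wedge z_k$ has value at least $1/2+\varepsilon/2$. By (5), any learned policy has value at most $1/2+\varepsilon A_k$, where now $A_k=\mathbb E[\phi_k(\tau_{\hat\pi})\mid\text{data}]\in[0,1]$.

Since $\sum_k(A_k+n_k/n)\le2$, some $k$ has $\mathbb E_0[A_k+n_k/n]\le2/M$. For this $k$, fact (iii) gives
$$\mathrm{KL}(P_0\,\|\,P_k)\le\tfrac{16}3\varepsilon^2\,\mathbb E_0n_k\le11/960^2.$$
Pinsker's inequality yields $\mathbb E_kA_k\le2/5+0.003$. The regret is therefore at least $\varepsilon/11\ge cn^{-2/5}$. ∎
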